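# A short proof of Ivanov's extensions of the theorem of Crouzeix and Ferland

Claude

*Autonomous unpublished manuscript*

**Abstract** Ivanov proved that a differentiable program with quasiconvex objective and quasiconvex inequality constraints on an open convex set is Kuhn-Tucker pseudoconvex exactly when all its Kuhn-Tucker points are global minimizers. He also proved a version for locally Lipschitz data with semistrictly quasiconvex constraints, a second-order version for differentiable data having second-order derivatives in the critical directions, and Fritz John versions for strictly quasiconvex constraints. We give one short proof of all these equivalences and their strict variants, under the original hypotheses. Its main step is an inequality between function values, which serves the gradient, the Clarke derivative and the second-order derivative at once. No subdifferential characterization of quasiconvexity is used.

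**Keywords** Quasiconvex programming · Descent directions · KT pseudoconvex problems · FJ pseudoconvex problems · Nonsmooth optimization

**Mathematics Subject Classification** 90C26 · 26B25 · 49J52

## 1 Introduction

By a theorem of Crouzeix and Ferland [5], a differentiable quasiconvex function on an open convex set is pseudoconvex precisely when its gradient vanishes only at global minimizers. Ivanov [7] carried this theorem over to the problem

$$\text{Minimize}\quad f(x)\quad\text{subject to}\quad x\in X,\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{P}$$

where $X\subseteq\mathbf R^n$ is open and convex and the data are real functions on $X$. Under the quasiconvexity and regularity assumptions recalled in Theorems 2.1 and 3.1 below, he showed that (P) is pseudoconvex if and only if all its stationary points are global minimizers. The result has three Kuhn-Tucker (KT) forms [7, Theorems 2.1, 2.3, 3.2] and two Fritz John (FJ) forms [7, Theorems 2.7, 3.6], each with a strict variant. We prove all of them.

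The proof rests on the following principle: *if a continuous quasiconvex function has some descent direction at $x$, then every direction from $x$ to a point of smaller value is a descent direction.* A descent direction is one in which the chosen derivative is negative. The principle follows from a single convex combination, whichever of the three derivatives is chosen.

The proof in [7] has three separate ingredients.

1. For the first order, a point of smaller value is perturbed along a gradient, or along a subgradient at which the Clarke derivative is attained [7, Lemma 2.5].
2. For Lipschitz data, two characterization theorems are imported, due to Aussel [1, Theorem 2.1] and to Daniilidis and Hadjisavvas [6, Theorem 3.1].
3. For the second order, the first ingredient reduces the problem to a point with zero gradient. A triangle construction, a change of parameter and a limit computation then finish the proof [7, Lemma 3.3].

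Our Lemma 2.1 replaces the first and third ingredients and the appeal to Aussel's theorem. Lemma 2.2 proves in a few lines what is needed from [6]. The second-order theorem then has the same proof as the first-order one. For the differentiable first-order case taken alone, the argument of [7] is already very short. The savings are in the Lipschitz and second-order cases, and in no longer needing separate arguments.

Several ideas below have earlier sources. The triangle behind Lemma 2.1 is that of [7, Lemma 3.3]. We parametrize it so that both directions have the same step, and we let its base point move, which makes it apply to the Clarke derivative too. The resulting inequality is a form of the local monotonicity of quasiconvex functions with respect to a cone, known from the study of their differentiability; see Chabrillac, Crouzeix [2], Crouzeix [4] and Rabier [12]. The elementary multiplier arguments are those of [7], and we include them in full. Among related results, Komlósi [11] extended the theorem of Crouzeix and Ferland to Dini derivatives. Ivanov treated vector problems in [8], where the second-order sufficient condition is extended, and in [9], where the first ingredient above is used again.

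We write $ab$ for the scalar product, $(x,y)$ for an open segment and $B(x,r)$ for an open ball. The feasible set of (P) is $S$. For $x\in S$ we put

$$g_0:=f,\qquad I(x):=\{i\in\{1,\dots,m\}\mid g_i(x)=0\},\qquad J(x):=\{0\}\cup I(x).$$

Section 2 contains the lemmas on quasiconvex functions and the first-order theorem. Section 3 contains the second-order theorem.

## 2 First-order characterizations

### 2.1 Descent directions

We first fix the terminology. Throughout, $X$ is open and convex.

**Definition 2.1** A function $h:X\to\mathbf R$ is called *quasiconvex*, *semistrictly quasiconvex* or *strictly quasiconvex* if, respectively, the following holds for all distinct $x,y\in X$ and all $z\in(x,y)$:

(i) $h(z)\le\max(h(x),h(y))$;

(ii) $h(y)<h(x)$ implies $h(z)<h(x)$;

(iii) $h(z)<\max(h(x),h(y))$.

Clearly (iii) implies (i). For continuous $h$, it is classical that (ii) implies (i) as well [10]. Indeed, if $h(z)>\max(h(x),h(y))$, choose $w\in(x,z)$ with $h(w)>h(y)$. Then (ii) gives both $h(w)<h(z)$ and $h(z)<h(w)$.

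**Definition 2.2** For $h:X\to\mathbf R$, $x\in X$ and $d\in\mathbf R^n$, define the extended real numbers

$$D_kh(x;d):=\limsup_{t\to+0}\frac{h(x+td)-h(x)}{t^k},\qquad k=1,2,$$

$$D_Ch(x;d):=\limsup_{(t,u)\to(+0,x)}\frac{h(u+td)-h(u)}{t}.$$

Once $D\in\{D_1,D_2,D_C\}$ is chosen, we call $d$ a *descent direction* of $h$ at $x$ if $Dh(x;d)<0$.

Multiplying $d$ by a positive number does not change the sign of $Dh(x;d)$. For differentiable $h$ we have $D_1h(x;d)=\nabla h(x)d$. For locally Lipschitz $h$, the number $D_Ch(x;d)$ is the Clarke derivative $h^0(x;d)$.

**Lemma 2.1** *Let $h$ be continuous and quasiconvex on $X$, let $x,y\in X$, and let $D\in\{D_1,D_2,D_C\}$. Assume either that $h(y)<h(x)$, or that $h$ is strictly quasiconvex, $y\ne x$ and $h(y)\le h(x)$. If $h$ has a descent direction at $x$, then $Dh(x;y-x)<0$.*

*Proof* In the second case replace $y$ by $(x+y)/2$. Thus we may assume $h(y)<h(x)$. By continuity there are balls $B(x,2r)$ and $B(y,2r)$ in $X$ such that every value of $h$ on the first exceeds every value on the second. Put $v:=y-x$ and take a descent direction $d$ with $\|d\|<r$. For $u\in B(x,r)$ and $0<t<1$ we have

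$$u+tv=(1-t)\underbrace{(u+td)}_{\in B(x,2r)}+\,t\underbrace{\big(u+v-(1-t)d\big)}_{\in B(y,2r)}.$$

Hence, by quasiconvexity,

$$h(u+tv)\le h(u+td).$$

Every difference quotient defining $Dh(x;v)$ is therefore at most the corresponding quotient for $d$, and $Dh(x;v)\le Dh(x;d)<0$. □

The constraints of a KT pseudoconvex problem require only a non-strict inequality.

**Lemma 2.2** *Let $h$ be quasiconvex on $X$, and let $x,y\in X$ satisfy $h(y)\le h(x)$. Then $D_kh(x;y-x)\le0$ for $k=1,2$. If $h$ is also locally Lipschitz and semistrictly quasiconvex, then $D_Ch(x;y-x)\le0$.*

*Proof* The first claim holds because $h\le h(x)$ on the segment joining $x$ and $y$.

For the second, let $L$ be a Lipschitz constant of $h$ near $x$. Suppose that $z\in X$ satisfies $h(z)\le h(u)$ for all $u$ near $x$. For $u$ near $x$ and small $t>0$, quasiconvexity gives $h(u+t(z-u))\le h(u)$, so

$$h(u+t(y-x))-h(u)\le h(u+t(y-x))-h(u+t(z-u))\le Lt\,\|y-z+u-x\|.$$

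Thus $D_Ch(x;y-x)\le L\|y-z\|$.

If $y$ minimizes $h$ on $X$, take $z=y$. Otherwise choose $w\in X$ with $h(w)<h(y)$. Every $z\in(y,w)$ satisfies $h(z)<h(y)\le h(x)$, so it is admissible by continuity. Let $z\to y$. □

### 2.2 KT and FJ pseudoconvex problems

We treat two cases together. In the *differentiable case*, $g_0,\dots,g_m$ are Fréchet differentiable on $X$ and $D=D_1$. In the *Lipschitz case*, they are locally Lipschitz on $X$ and $D=D_C$. The set

$$\partial g_i(x):=\{\xi\in\mathbf R^n\mid \xi d\le Dg_i(x;d)\ \text{ for all } d\in\mathbf R^n\}$$

is $\{\nabla g_i(x)\}$ in the first case. In the second it is the Clarke generalized gradient, which is nonempty [3].

**Definition 2.3** A point $x\in S$ is an *FJ point* if there are numbers $\mu_i\ge0$, not all zero, and vectors $\xi_i\in\partial g_i(x)$, $i\in J(x)$, such that

$$\sum_{i\in J(x)}\mu_i\xi_i=0.$$

It is a *KT point* if this is possible with $\mu_0=1$.

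To handle the strict variants at the same time, call $y\in S$ a *competitor* of $x\in S$ if $f(y)<f(x)$. In the strict variant of any statement, a competitor is instead a point $y\in S$ with $y\neq x$ and $f(y)\le f(x)$. Thus $x$ is a (strict) global minimizer exactly when it has no competitor.

The next definition combines [7, Definitions 2.6–2.8].

**Definition 2.4** The problem (P) is *(strictly) KT pseudoconvex* if, for every $x\in S$ and every competitor $y$ of $x$,

$$Df(x;y-x)<0\qquad\text{and}\qquad Dg_i(x;y-x)\le0\quad\text{for all } i\in I(x).$$

It is *(strictly) FJ pseudoconvex* if the same holds with $<$ in place of $\le$.

We need just two facts about stationary points.

**Lemma 2.3** *In either case, let $x\in S$.*

(a) *Let $Dg_i(x;v)\le0$ for all $i\in J(x)$. If $x$ is an FJ point, then $Dg_j(x;v)=0$ for some $j\in J(x)$. If $x$ is a KT point, then $Df(x;v)=0$.*

(b) *If $j\in J(x)$ and $g_j$ has no descent direction at $x$, then $x$ is an FJ point. If moreover $j=0$, then $x$ is a KT point.*

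*Proof* (a) We have $0=\sum\mu_i\xi_iv\le\sum\mu_iDg_i(x;v)$, and no term of the last sum is positive. Hence $Dg_i(x;v)=0$ whenever $\mu_i>0$.

(b) The hypothesis says that $0\in\partial g_j(x)$. Take $\xi_j=0$, $\mu_j=1$, and the other multipliers zero. □

The following theorem contains [7, Theorems 2.1, 2.3, 2.7].

**Theorem 2.1** *Let $X$ be open and convex. Consider* (P) *in the differentiable or the Lipschitz case, with $f$ (strictly) quasiconvex.*

(a) *Let $g_1,\dots,g_m$ be quasiconvex in the differentiable case, and semistrictly quasiconvex in the Lipschitz case. Then (strict) KT pseudoconvexity of* (P) *is equivalent to all KT points being (strict) global minimizers.*

(b) *Let $g_1,\dots,g_m$ be strictly quasiconvex. Then (strict) FJ pseudoconvexity of* (P) *is equivalent to all FJ points being (strict) global minimizers.*

*Proof* Read "stationary" and "pseudoconvex" in the KT sense for (a) and in the FJ sense for (b).

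Let (P) be (strictly) pseudoconvex. If a stationary point $x$ had a competitor $y$, the direction $v=y-x$ would contradict Lemma 2.3(a).

Conversely, suppose that stationary points have no competitors, and let $y$ be a competitor of $x\in S$. Then $x$ is not stationary. By Lemma 2.3(b), $f$ has a descent direction at $x$, and in (b) so does each $g_i$ with $i\in I(x)$. Lemma 2.1 gives $Df(x;y-x)<0$. For $i\in I(x)$ we have $g_i(y)\le0=g_i(x)$ and $y\ne x$. Hence $Dg_i(x;y-x)\le0$ in (a) by Lemma 2.2, and $Dg_i(x;y-x)<0$ in (b) by Lemma 2.1. □

## 3 Second-order characterizations

### 3.1 Second-order KT and FJ points

In this section $g_0,\dots,g_m$ are Fréchet differentiable on $X$, and $D=D_2$.

**Definition 3.1** A direction $d$ is *critical* at $x\in S$ if $\nabla g_i(x)d\le0$ for all $i\in J(x)$. The *second-order directional derivative* of a differentiable function $h$ is

$$h''(x;d):=\lim_{t\to+0}2t^{-2}\big(h(x+td)-h(x)-t\nabla h(x)d\big).$$

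As in [7], we assume that $g_i''(x;d)$ exists for $i=0,\dots,m$ whenever $x\in S$ and $d$ is critical at $x$. The proofs remain valid if infinite values are admitted, with $0\cdot(\pm\infty)=0$.

Since $h(x+td)-h(x)=t\nabla h(x)d+o(t)$, the definitions give

$$D_2h(x;d)=\begin{cases}-\infty,&\text{if }\nabla h(x)d<0,\\ \tfrac12h''(x;d),&\text{if }\nabla h(x)d=0\text{ and }h''(x;d)\text{ exists},\\ +\infty,&\text{if }\nabla h(x)d>0.\end{cases}\tag{3.1}$$

**Definition 3.2** [7, Definition 3.4] A point $x\in S$ is a *second-order FJ point* if for each critical direction $d$ there are $\mu_i\ge0$, $i\in J(x)$, not all zero, such that

$$\sum_{i\in J(x)}\mu_i\nabla g_i(x)=0,\qquad\sum_{i\in J(x)}\mu_ig_i''(x;d)\ge0.\tag{3.2}$$

It is a *second-order KT point* if one can always take $\mu_0=1$.

**Lemma 3.1** *Under the assumptions of this section, both claims of Lemma 2.3 hold for $D=D_2$ and second-order FJ and KT points.*

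*Proof* (a) By (3.1), $v$ is critical. Take multipliers satisfying (3.2) for $d=v$. The sum $\sum\mu_i\nabla g_i(x)v$ is zero and has no positive term. So whenever $\mu_i>0$ we have $\nabla g_i(x)v=0$, and hence $g_i''(x;v)=2D_2g_i(x;v)\le0$. The inequality in (3.2) now forces $D_2g_i(x;v)=0$ for all these $i$.

(b) By (3.1), $\nabla g_j(x)d\ge0$ for every $d$, so $\nabla g_j(x)=0$. Therefore $g_j''(x;d)=2D_2g_j(x;d)\ge0$ for every critical $d$. Take $\mu_j=1$ and the other multipliers zero. □

### 3.2 Second-order KT and FJ pseudoconvex problems

The next definition combines [7, Definitions 3.5, 3.6].

**Definition 3.3** The problem (P) is *second-order (strictly) KT pseudoconvex* if, for every $x\in S$ and every competitor $y$ of $x$, the direction $v=y-x$ is critical and

$$\nabla f(x)v=0\ \Rightarrow\ f''(x;v)<0,$$

$$i\in I(x),\ \ \nabla g_i(x)v=0\ \Rightarrow\ g_i''(x;v)\le0.$$

It is *second-order (strictly) FJ pseudoconvex* if the same holds with $g_i''(x;v)<0$ in the last implication.

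We now obtain [7, Theorems 3.2, 3.6].

**Theorem 3.1** *Let $X$ be open and convex, and let $f$ be (strictly) quasiconvex. Assume that $f,g_1,\dots,g_m$ are Fréchet differentiable on $X$ and have second-order directional derivatives at each feasible point in each critical direction.*

(a) *Let $g_1,\dots,g_m$ be quasiconvex. Then second-order (strict) KT pseudoconvexity of* (P) *is equivalent to all second-order KT points being (strict) global minimizers.*

(b) *Let $g_1,\dots,g_m$ be strictly quasiconvex. Then second-order (strict) FJ pseudoconvexity of* (P) *is equivalent to all second-order FJ points being (strict) global minimizers.*

*Proof* By (3.1), Definition 3.3 is exactly Definition 2.4 with $D=D_2$. Lemmas 2.1 and 2.2 were proved for $D_2$ as well. Hence the proof of Theorem 2.1 applies word for word, with Lemma 3.1 in place of Lemma 2.3. □
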